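# Nearly Optimal Error Bounds for Approximate Abstractions of Sparse Polynomial ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate differential equivalence replaces a system of polynomial ordinary differential equations (ODEs) by a nearby reference model that can be reduced exactly. Cardelli, Tribastone, Tschaikowski and Vandin bound the resulting error, over a finite time horizon, by an *amplifier* times the size of the perturbation. Their amplifier is twice that of the linearized model and is certified only for small perturbations. We compute an amplifier within any $\eta>0$ of the least possible one, for every perturbation radius at which no solution explodes. Fix the degree, the number of monomials per equation, the horizon, the radius, and bounds on coefficients and solutions. Then our deterministic algorithm needs (i) $O(n)$ arithmetic operations on $n$ variables for each fixed $\eta$; and (ii) $n\exp(O(w\ln^2(1/\eta)))$ operations if the interaction graph has treewidth below $w$. Under the Exponential Time Hypothesis, neither factor in this exponent can be improved. The constants are large, and the results are theoretical.

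## 1 Introduction

Differential equivalences reduce an ODE system by partitioning its variables [4]. Since a small change of the parameters can destroy them, Cardelli et al. [5] introduced an approximate variant (see also [3]). It perturbs the coefficients and initial conditions until a given partition becomes exact, and the result is called the *reference model*. The main theorem of [5] provides a radius $\delta$ and an amplifier $\lambda$ such that every perturbation of size $\rho\le\delta$ moves the reference trajectory by at most $\lambda\rho$.

That theorem rests on a linearization. Hence $\delta$ is small and cannot be chosen by the modeler, and $\lambda$ may be twice as large as necessary. Reachability tools accept larger radii but do not scale as well. Combining the two advantages is left as future work in [5].

We show that this is possible in the sense of asymptotic complexity. Section 3 approximates the set of all trajectories of a single variable by the solutions of a finite constraint problem, whose values are entire curves. Section 4 derives our main result, Theorem 4. For any radius at which no solution explodes within the horizon, it certifies an amplifier within $\eta$ of the optimum. The number of operations is linear in the number of variables once the following are fixed: the degree, the number of monomials per equation, the horizon, the radius, $\eta$, and bounds on coefficients and solutions.

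The dependence on $1/\eta$ is quasi-polynomial for interaction graphs of bounded treewidth, such as the circuits studied in [5], and for planar ones. Section 5 gives matching lower bounds for bounded treewidth and for general graphs, assuming the Exponential Time Hypothesis (ETH).

*Further related work.* Approximate constrained lumping has a Gronwall-type error bound [12], and differential hulls enclose all solutions by differential inequalities [19]. Neither is guaranteed to be close to the true worst case. Any accuracy can be reached by subdividing the initial set [8, 20], but the number of cells is in general exponential in the dimension. An exponential number of samples is provably needed to recover the whole reachable set from independent simulations [14]. We avoid this cost because an amplifier depends only on one-dimensional projections.

The closest works are [17] and [1]. Sankaranarayanan [17] over-approximates the reachable states of a discrete-time system by their projections onto the bags of a tree decomposition. To our knowledge, that abstraction has no accuracy guarantee. Bienstock and Muñoz [1] approximate static polynomial programs of bounded treewidth by discretization, and pass partial sums to handle nodes of high degree. We apply both devices to curves.

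Several other ingredients are borrowed. Messages over whole trajectories appear in the dynamic cavity method [15]. Our locality estimate is of Lieb–Robinson type [13]. Encoding an analytic function with $O(\ln^2(1/\eta))$ bits is classical [10]. The lower bound uses dual-rail encoding, as in [7], together with upper and lower copies of a system, as in [19].

*Notation and basic definitions.* We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean norm. A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least possible size of a largest bag, minus one. Numbers given to an algorithm are rational.

## 2 Background

We consider polynomial initial value problems (PIVPs)
$$\dot x_i=\hat q_i(x,\theta)=\sum_{\alpha\in\mathcal A_i}\theta_{i,\alpha}x^\alpha,\qquad x_i(0)=\xi_i,\qquad 1\le i\le n,$$
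on an interval $[0,\tau]$. Each equation has at most $M\ge1$ monomials, each of degree at most $d\ge1$.

As in the *extended PIVP* of [5], both coefficients and initial conditions may be perturbed. A *configuration* is a vector $\sigma=(\xi,\theta)$, and $x^\sigma$ is its solution. We call $\sigma$ *$R$-bounded* if $x^\sigma$ exists on $[0,\tau]$ and has norm at most $R$ there.

Fix a reference configuration $\sigma_*=(\xi^*,\theta^*)$ whose solution exists on $[0,\tau]$. In [5], it is the configuration closest to the original one for which a given partition is an exact differential equivalence. Our results hold for any choice of $\sigma_*$.

**Definition 1 (Optimal amplifier).** Let $\mathcal B(\rho)=\{\sigma:\|\sigma-\sigma_*\|\le\rho\}$ and
$$E(\rho)=\sup_{\sigma\in\mathcal B(\rho)}\ \max_{0\le t\le\tau}\|x^\sigma(t)-x^{\sigma_*}(t)\|,\qquad \lambda^*(\delta)=\sup_{0<\rho\le\delta}\frac{E(\rho)}{\rho},$$
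with $E(\rho)=\infty$ if a solution from $\mathcal B(\rho)$ explodes by time $\tau$.

Thus $\lambda^*(\delta)$ is the least $\lambda$ for which
$$\|\sigma-\sigma_*\|\le\delta\ \Longrightarrow\ \max_{0\le t\le\tau}\|x^\sigma(t)-x^{\sigma_*}(t)\|\le\lambda\|\sigma-\sigma_*\|.\tag{1}$$
In [5] the error also ranges over the constant coordinates $\theta$. This makes no difference, because $t=0$ already forces $\lambda\ge1$.

To state the known bound, regard $(x,\theta)$ as the state. Its deviation $y$ from the reference satisfies $\dot y=A(t)y+\mathrm{rem}(t,y)$, where $A(t)$ is the Jacobian along the reference trajectory. Let $\Lambda(s,t)$ be the transition matrices of $\dot y=A(t)y$. Put $\lambda_0=\max_t\|\Lambda(0,t)\|$ and $\lambda_1=\max_{s\le t}\|\Lambda(s,t)\|$.

**Theorem 1 ([5, Theorem 7]).** *Let $d_2,\dots,d_{d+1}\ge0$ satisfy $\|\mathrm{rem}(t,y)\|\le\sum_j d_j\|y\|^j$ for all $t$ and $y$. Then $\lambda^*(\delta)\le2\lambda_0$ provided that*
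$$\sum_{j\ge2}d_j(2\lambda_0\delta)^{j-1}\le(2\lambda_1\tau)^{-1}.\tag{2}$$

*Example 1.* Take $\dot x_1=-0.5x_1$ and $\dot x_2=-1.5x_2$, with initial values $1$ and $\tau=10$. The reference model that identifies the two variables has both rates equal to $-1$, so it lies at distance $1/2$. Here $\lambda_0=\lambda_1=d_2=1$. Theorem 1 gives the amplifier $2$ for $\delta\le1/40$, which does not reach the original model. On the other hand, $E(\rho)=\max_t e^{-t}((1+\rho)e^{\rho t}-1)$, which yields $\lambda^*(1/2)=9/8$.

## 3 Approximate Trajectory Sets

*Definitions.* Given $\delta>0$, choose $B,C\ge1$ such that
$$\sigma_*\text{ is }B\text{-bounded},\qquad \|\xi^*\|+\delta\le B,\qquad \sum_{\alpha\in\mathcal A_i}(|\theta^*_{i,\alpha}|+\delta)\le C\quad\text{for all }i.\tag{3}$$
Such numbers exist for every $\delta$. Set
$$H=d^2(3B)^d,\qquad L=CH,\qquad J=\lceil2L\tau\rceil,\qquad h=\tau/J.$$
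On the complex polydisc $\|x\|\le3B$, the number $H$ bounds each monomial, the sum of the moduli of its first partial derivatives, and the corresponding sum for its second derivatives. Hence $L$ bounds the same three quantities for $\hat q_i(\cdot,\theta)$ throughout $\mathcal B(\delta)$. Note also that $e^{L\tau}\le2^J$.

**Definition 2 (Interaction graph).** The *scope* of a monomial $x^\alpha$ of $\hat q_i$ is $\{i\}\cup\{j:\alpha_j>0\}$. The interaction graph $G$ joins two indices if they lie in a common scope. For an index $o$, let $V_0(o)=\{o\}$, and let $V_{s+1}(o)$ be the union of $V_s(o)$ with the scopes of all monomials of the $\hat q_i$, $i\in V_s(o)$.

Fix an accuracy $0<\zeta\le B/12$. For a positive integer $k$, write
$$\gamma=2^{-k},\qquad \mu=(2L+k)\gamma,\qquad \kappa=\gamma+\tau M\mu,\qquad \nu=\mu+L\kappa+H\gamma.$$
Let $k$ and $r$ be the least positive integers such that
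$$\kappa\le\zeta,\qquad \tau M\nu2^J\le\zeta/2,\qquad 6B\,(L\tau)^r/r!\le\zeta/2.\tag{4}$$
Let $w-1$ be the largest treewidth of a subgraph of $G$ induced by some $V_r(o)$. It never exceeds the treewidth of $G$.

For $0\le\rho\le\delta$ we use three finite sets of objects.

- A *grid value* for a coordinate of $\sigma$ differs from the reference value by an integer multiple of $\gamma$ of modulus at most $\rho$.
- A *signal* is a function $g$ with $g(lh+sh)=\sum_{j<k}g_{l,j}s^j$ for $0\le l<J$ and $0\le s<1$, where all $g_{l,j}\in\gamma\mathbb Z\cap[-L,L]$.
- A *curve* for $x_j$ is a function $u_j(t)=\xi_j+\int_0^tv_j$ with $|u_j|\le3B$ on $[0,\tau]$, where $\xi_j$ is a grid value and $v_j$ is a signal.

**Definition 3 (Labeling).** A labeling for $(o,\rho)$ consists of a curve $u_j$ for each $j\in V_r(o)$, together with a grid value $\theta_{i,\alpha}$ and a signal $g_{i,\alpha}$ for each $i\in V_{r-1}(o)$ and $\alpha\in\mathcal A_i$. For all these $i$ and $\alpha$ it must satisfy
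$$|g_{i,\alpha}(t)-\theta_{i,\alpha}u(t)^\alpha|\le\nu\quad\text{on }[0,\tau),\tag{5}$$
$$v_i=\sum_{\alpha\in\mathcal A_i}g_{i,\alpha}.\tag{6}$$
The *configuration of the labeling* uses these grid values, and reference values elsewhere, so it lies in $\mathcal B(\rho)$. We write $U_o(\rho)$ for the set of curves $u_o$ that occur in labelings.

No equation is imposed on the variables in $V_r(o)\setminus V_{r-1}(o)$. Nevertheless, $U_o(\rho)$ approximates the trajectories of $x_o$ from both sides.

**Theorem 2.** *Assume (3) and (4), and let $0\le\rho\le\delta$.*

1. *If $\sigma\in\mathcal B(\rho)$ is $2B$-bounded, then some $u\in U_o(\rho)$ satisfies $|u-x_o^\sigma|\le\zeta$ on $[0,\tau]$.*
2. *If the configuration $\sigma$ of a labeling for $(o,\rho)$ is $3B$-bounded, then $|u_o-x_o^\sigma|\le\zeta$ on $[0,\tau]$.*

*Proof.* 1. Write $x=x^\sigma$. The vector field is bounded by $L$ on the polydisc of radius $B$ around $x(lh)$. By Picard's theorem in complex time, $x$ extends holomorphically to $|t-lh|<B/L$, with $\|x\|\le3B$ there. Since $B/L\ge2h$, Cauchy's estimate bounds the $j$-th Taylor coefficient of $s\mapsto\theta_{i,\alpha}x(lh+sh)^\alpha$ by $|\theta_{i,\alpha}|H2^{-j}$.

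For every $i\le n$ and $\alpha\in\mathcal A_i$, define $g_{i,\alpha}$ by keeping the first $k$ coefficients and rounding them toward zero in $\gamma\mathbb Z$. Truncation costs at most $2L\gamma$ and rounding at most $k\gamma$. Therefore $|g_{i,\alpha}-\theta_{i,\alpha}x^\alpha|\le\mu$.

Define $v_i$ by (6). Its coefficients are bounded by $CH=L$, so it is a signal. Move each coordinate of $\sigma$ by at most $\gamma$ to a grid value, obtaining $(\xi',\theta')$, and put $u_i=\xi_i'+\int_0^tv_i$. Then $|u_i-x_i|\le\kappa\le\zeta$, and in particular $|u_i|\le3B$. Finally,
$$|g_{i,\alpha}-\theta'_{i,\alpha}u^\alpha|\le\mu+|\theta_{i,\alpha}|\,|x^\alpha-u^\alpha|+\gamma|u^\alpha|\le\mu+L\kappa+H\gamma=\nu.$$
Restricting these data to the indices in Definition 3 gives the required labeling.

2. Let $e_s(t)=\max_{j\in V_s(o)}|u_j(t)-x_j^\sigma(t)|$. Then $e_s(0)=0$ and $e_r\le6B$. For $s<r$, the equations indexed by $V_s(o)$ involve only variables in $V_{s+1}(o)$. So (5) and (6) give
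$$e_s(t)\le M\nu t+L\int_0^te_{s+1}.$$
Iterating $r$ times and using (4),
$$e_0(t)\le M\nu\sum_{s<r}\frac{L^st^{s+1}}{(s+1)!}+6B\frac{(Lt)^r}{r!}\le\tau M\nu e^{L\tau}+\frac\zeta2\le\zeta.\qquad\square$$

*Computation.* We count arithmetic operations and comparisons on rational numbers. Their bit lengths are polynomial in $d$, $k$, $J$ and the bit length of the input numbers.

**Theorem 3.** *Let $Q=(2ML/\gamma+1)^{Jk}$. The set $U_o(\rho)$, with one labeling for each of its elements, can be computed in $(1+dM)^{O(r)}Q^{O(w)}$ operations.*

*Proof.* The set $V_r(o)$ has at most $(1+dM)^r$ elements. Form the graph on it whose edges come from the scopes of the monomials in Definition 3. Its treewidth is below $w$. By [11], a decomposition with bags of size at most $2w$ can be found in time $2^{O(w)}|V_r(o)|$. Every scope is a clique and therefore lies in a bag.

Bring the decomposition into the usual nice form [6, Chapter 7], with empty leaves and root bag $\{o\}$. Each inner node then introduces a variable, forgets a variable, joins two equal bags, or introduces a monomial whose scope lies in its bag. Each monomial is introduced exactly once.

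At each node we store a table of tuples $(u_j,s_j)$, with $j$ ranging over the bag. A tuple is stored if it extends to the variables and monomials in the subtree of the node so that three conditions hold: these monomials satisfy (5); the forgotten indices in $V_{r-1}(o)$ satisfy (6); and $s_j$ is the sum of the signals $g_{j,\alpha}$ introduced in the subtree. The tables are computed bottom-up.

- To introduce $j$, add any curve $u_j$ and set $s_j=0$.
- To introduce $(i,\alpha)$, choose any $\theta_{i,\alpha}$ and $g_{i,\alpha}$ satisfying (5), and add $g_{i,\alpha}$ to $s_i$.
- To join, combine tuples with equal curves and add their partial sums.
- To forget $j$, require $s_j=v_j$ if $j\in V_{r-1}(o)$, and drop that component.

When $j$ is forgotten, all bags containing $j$ lie below, so every monomial of $\hat q_j$ has been counted. The two subtrees of a join share only the variables of its bag. By induction the tables are correct, and $U_o(\rho)$ consists of the root entries with $s_o=v_o$. Back-pointers recover the labelings.

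Each initial value, signal and partial sum has at most $Q$ possible values, so a table has at most $Q^{6w}$ entries. Condition (5) and the bound $|u_j|\le3B$ amount to $O(J)$ univariate polynomial inequalities of degree at most $dk$. Sturm sequences decide these exactly in polynomially many operations. $\square$

## 4 Error Bounds

We can now remove both condition (2) and the factor two from Theorem 1. For $0<\eta\le1$, set
$$\ell=J+\ln\frac{ML}{\eta\min(\delta,1)}.$$

**Theorem 4.** *Let $\delta>0$ be arbitrary, let $B,C$ satisfy (3), and let $0<\eta\le1$. Algorithm 1 returns either a number $\lambda$ with*
$$\lambda^*(\delta)\le\lambda\le\lambda^*(\delta)+\eta,$$
*or a configuration in $\mathcal B(\delta)$ that is not $B$-bounded. It uses $r=O(\ell)$ and at most*
$$n\cdot\exp\big(O(wJ\ell^2)\big)$$
*operations, where the implied constants are absolute.*

If no solution from $\mathcal B(\delta)$ explodes, compactness gives a common bound on all of them. Doubling $B$ after each returned configuration then produces $\lambda$, at the latest when $B$ reaches that bound. The theorem therefore covers every radius for which an estimate of the form (1) exists.

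The algorithm uses the constants
$$K_1=(1+\tau MH)2^J,\qquad K_2=\tau(LK_1^2+2MHK_1)2^J.$$

> **Algorithm 1.** Computation of a nearly optimal amplifier.
>
> 1. Set $P=\lceil K_2\delta/\eta\rceil$, $\zeta=\eta\delta/(12P)$, and $\rho_p=p\delta/P$ for $0\le p\le P$.
> 2. Compute $U_o(\rho_p)$ for all $o$ and $p$.
> 3. If some $u\in U_o(\delta)$ has $\max_t|u(t)|>3B/2$, return the configuration of its labeling.
> 4. Pick $u_o^*\in U_o(0)$ for each $o$. For $p\ge1$, compute a number $E_p$ within $\zeta$ of $\max_o\max_{u\in U_o(\rho_p)}\max_t|u(t)-u_o^*(t)|$.
> 5. Return $\lambda=\eta/2+\max_{p\ge1}(E_p+3\zeta)/\rho_p$.

The following lemma explains why finitely many radii suffice.

**Lemma 1.** *Suppose that all configurations in $\mathcal B(\delta)$ are $3B$-bounded. For $\|e\|\le1$ and $|\rho|\le\delta$, let $x(t,\rho)=x^{\sigma_*+\rho e}(t)$. Then $\|\partial_\rho x\|\le K_1$ and $\|\partial_\rho^2x\|\le K_2$. Moreover, $E(\rho)/\rho$ is $K_2/2$-Lipschitz on $(0,\delta]$.*

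*Proof.* Let primes denote $\partial_\rho$, and let $e_\theta$ be the coefficient part of $e$. As $\hat q$ is linear in $\theta$,
$$\dot x'=D_x\hat q(x,\theta)x'+\hat q(x,e_\theta),$$
$$\dot x''=D_x\hat q(x,\theta)x''+D_x^2\hat q(x,\theta)[x',x']+2D_x\hat q(x,e_\theta)x'.$$
We have $\|x'(0)\|\le1$ and $x''(0)=0$. Both $\hat q(x,e_\theta)$ and its Jacobian have norm at most $MH$. Gronwall's inequality gives the two bounds. Consequently
$$\frac{x(t,\rho)-x(t,0)}\rho=\int_0^1x'(t,s\rho)\,ds$$
is $K_2/2$-Lipschitz in $\rho$. The supremum of its norm over $t$ and $e$ is $E(\rho)/\rho$. $\square$

*Proof of Theorem 4.* Since $\delta\le B$, we have $\zeta\le B/12$. Suppose that step 3 returns $\sigma$. If $\sigma$ were $B$-bounded, Theorem 2(2) would give $|u|\le B+\zeta<3B/2$, a contradiction.

Suppose that step 3 does not return. Let $\mathcal Z$ be the set of $2B$-bounded configurations in $\mathcal B(\delta)$. It contains $\sigma_*$, and it is closed by the Arzelà–Ascoli theorem. By Theorem 2(1), each of its elements is even $(3B/2+\zeta)$-bounded. Continuous dependence on $\sigma$ then shows that $\mathcal Z$ is open in $\mathcal B(\delta)$. As the ball is connected, $\mathcal Z=\mathcal B(\delta)$.

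Both parts of Theorem 2 now apply throughout the ball. Hence $U_o(\rho)$ is nonempty and within Hausdorff distance $\zeta$ of $\{x_o^\sigma:\sigma\in\mathcal B(\rho)\}$ in the uniform norm. Using this for $\rho=0$ and $\rho=\rho_p$ gives $|E_p-E(\rho_p)|\le3\zeta$.

Every $\rho\in(0,\delta]$ is within $\delta/P$ of some $\rho_p$ with $p\ge1$. By Lemma 1,
$$\lambda^*(\delta)\le\frac\eta2+\max_{p\ge1}\frac{E(\rho_p)}{\rho_p}\le\lambda\le\lambda^*(\delta)+\frac\eta2+\frac{6\zeta P}{\delta}=\lambda^*(\delta)+\eta.$$

For the cost, note that $d,B,H\le L$ and $\tau\le J$. So $K_2$, $P$ and $1/\zeta$ are at most $e^{O(\ell)}$. Then (4) gives $k,r=O(\ell)$, and therefore $\ln Q=O(J\ell^2)$ and $r\ln(1+dM)=O(\ell^2)$. Step 2 applies Theorem 3 exactly $n(P+1)$ times. Steps 3 and 4 take polynomially many operations in $\ell$ per curve, by Sturm sequences and bisection. $\square$

The new amplifier is also strictly smaller than that of Theorem 1 wherever the latter applies.

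**Proposition 1.** *If (2) holds, then $\lambda^*(\delta)\le\frac43\lambda_0$. Hence any amplifier returned by Algorithm 1 with $\eta<2/3$ is less than $2\lambda_0$.*

*Proof.* Let $\|y(0)\|=\rho\le\delta$. Theorem 1 gives $\|y\|\le2\lambda_0\delta$, so (2) yields $\|\mathrm{rem}(t,y)\|\le\|y\|^2/(4\lambda_0\lambda_1\tau\delta)$. By variation of constants,
$$\|y(t)\|\le\lambda_0\rho+\frac1{4\lambda_0\tau\delta}\int_0^t\|y\|^2.$$
Comparison with the corresponding integral equation, which is Bihari's argument [2], gives $\|y(t)\|\le\lambda_0\rho/(1-\rho/(4\delta))\le\frac43\lambda_0\rho$. The second claim follows from $\lambda_0\ge1$. $\square$

The cost simplifies when only the model and the accuracy vary.

**Corollary 1.** *Fix $d,M,B,C,\tau$ and $\delta$. Algorithm 1 needs $O(n)$ operations for each fixed $\eta$. As $\eta\to0$, it needs at most*

1. *$n\exp(O(w\ln^2(1/\eta)))$ operations if $G$ has treewidth below $w$;*
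2. *$n\exp(O(\ln^3(1/\eta)))$ operations if $G$ is planar;*
3. *$n\exp\exp\big(O(\ln(1/\eta)/\ln\ln(1/\eta))\big)$ operations for every $G$.*

*Proof.* Here $J=O(1)$ and $\ell=O(\ln(1/\eta))$. Also $\zeta=\Theta(\eta^2)$, so (4) gives $r=O(\ln(1/\eta)/\ln\ln(1/\eta))$. The subgraph induced by $V_r(o)$ has radius at most $r$, and a planar graph of radius $r$ has treewidth at most $3r+1$ [16]. For every graph, $w\le(1+dM)^r$, which does not depend on $n$. Now apply Theorem 4. $\square$

*Remark 1.* If a permutation of the variables preserves the sets of monomials and $\sigma_*$, then indices in the same orbit have the same set $U_o(\rho)$. Given orbit representatives, $n$ can be replaced by their number, apart from the cost of reading and writing.

*Example 2.* The H-tree circuit of [5] with $N$ levels is affine in its $2^N-1$ voltages, so no solution explodes at any radius. Its interaction graph is a tree, so $w\le2$. The symmetric reference model has one orbit per level. Thus $N$ sets $U_o(\rho)$ per radius suffice, one for each variable of the quotient.

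## 5 Lower Bounds

We now show that items 1 and 3 of Corollary 1 cannot be substantially improved. We use ETH in the following form, which incorporates sparsification [9]: no deterministic algorithm decides 3-SAT in time $2^{o(m)}$, where $m$ counts variables and clauses.

**Theorem 5.** *Assume ETH. There are absolute constants $B,C,w_0$ with the following property. Fix a rational $0<\delta\le1/4$. Consider PIVPs with $d=2$, $M=4$ and $\tau=1/256$ that satisfy (3) and whose configurations in $\mathcal B(\delta)$ are all $B$-bounded. On inputs of length $I$, no deterministic algorithm computes some $\lambda\in[\lambda^*(\delta),\lambda^*(\delta)+\eta]$ in time*

1. *$I^{O(1)}\exp(o(\ln^2(1/\eta)))$, even if $G$ has treewidth at most $w_0$;*
2. *$I^{O(1)}\exp(f(w)\ln^2(1/\eta))$ with $f(w)=o(w)$, where $w-1$ is the treewidth of $G$;*
3. *$I^{O(1)}\exp\exp\big(o(\ln(1/\eta)/\ln\ln(1/\eta))\big)$.*

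We first encode satisfiability in an ODE system with exact coefficients and uncertain inputs. We then make the encoding robust against perturbations of all coefficients and initial values.

*The decision problem.* Given $F\in\{-1,0,1\}^{m\times m}$ with at most four nonzero entries per row, call $F$ *solvable* if $Fz=0$ for some $z\in\{\pm1\}^m$. Under ETH, solvability cannot be decided in time $2^{o(m)}$.

To see this, use the standard reduction to one-in-three satisfiability (cf. [18]). A clause $l_1\vee l_2\vee l_3$ holds if and only if fresh variables $f_1,\dots,f_4$ can be chosen so that exactly one literal is true in each of
$$(\neg l_1,f_1,f_2),\qquad(l_2,f_2,f_3),\qquad(\neg l_3,f_3,f_4).$$
Encode true as $1$ and false as $-1$, add one variable $z_0$, and require each triple to sum to $-z_0$. Solutions are closed under negation, so we may assume $z_0=1$, and then each equation says that exactly one literal is true. Padding with zeros makes the matrix square, with $m\ge4$ a power of four.

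*The exact system.* Write $m=\omega b^2$ with $b$ a power of two, and let $2^D=mb$. Index the rows of $F$ by $(i,l,s)$, where $0\le i<\omega$ and $0\le l,s<b$. Put
$$R_{i,l}(z)=8^{-b}\sum_{s<b}8^s(Fz)_{i,l,s}=\sum_jR_{i,l,j}z_j.$$
Each $R_{i,l}$ is $1$-Lipschitz. If $z\in\{\pm1\}^m$ and $Fz\ne0$, then some $|R_{i,l}(z)|\ge8^{-b}$. Indeed, the digits $(Fz)_{i,l,s}$ have modulus at most $4$, so the lowest nonzero one does not vanish modulo $8$.

The inputs $z_j\in[-\delta,\delta]$ are constant in time. We use two building blocks.

A *power tree* of order $0$ is a constant variable equal to $1$. For $l\ge1$, its root starts at $0$ and has as derivative the product of the roots of fresh power trees of orders $l'=\lfloor(l-1)/2\rfloor$ and $l''=\lceil(l-1)/2\rceil$. The root equals $\pi_lt^l$, with $\pi_l=\pi_{l'}\pi_{l''}/l$. Since $(l'+1)(l''+1)\ge l(l+2)/4$, induction gives $\pi_l\ge(l+1)^216^{-l}$.

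An *adder* for $2^D$ expressions is a complete binary tree of variables starting at $0$. The derivatives of the leaves are the given expressions, and the derivative of an inner node is the sum of its children. The root is the $(D+1)$-fold integral of the sum of the expressions.

For each column $j$ and each $l<b$, take a fresh power tree of order $l$ with root $p_{j,l}$. Order the pairs $(j,l)$ lexicographically. For $i<\omega$, let $S_i$ be the root of an adder for the expressions $R_{i,l,j}z_jp_{j,l}$. Let $S_\omega$ be the root of an adder with $z_j^2$ at position $(j,l)$. Then
$$S_i(t)=\sum_{l<b}\frac{\pi_l\,l!\,R_{i,l}(z)}{(l+D+1)!}\,t^{l+D+1}\quad(i<\omega),\qquad S_\omega(t)=\frac{b\|z\|_2^2\,t^{D+1}}{(D+1)!}.$$
Finally, let $Y$ be the root of an adder for $-S_0^2,\dots,-S_{\omega-1}^2,S_\omega$, padded with zeros to $2^{D'}=2\omega$ expressions. Define $\Psi(z)=\int_0^\tau Y$. Explicitly,
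$$\Psi(z)=\beta\|z\|_2^2-\int_0^\tau\frac{(\tau-t)^{D'+1}}{(D'+1)!}\sum_{i<\omega}S_i(t)^2\,dt,\qquad\beta=\frac{b\,\tau^{D+D'+3}}{(D+D'+3)!}.\tag{7}$$

**Lemma 2.** *The exact system has size polynomial in $m$ and treewidth $O(\omega)$. Let $\Psi^*$ be the maximum of $\Psi$ over $[-\delta,\delta]^m$. If $F$ is solvable, then $\Psi^*=\beta m\delta^2$. Otherwise $\Psi^*\le\beta m\delta^2-\Gamma$, where*
$$\Gamma=\exp\big(-c\,(b+D\ln(b+D))\big)$$
*and $c$ depends only on $\delta$.*

*Proof.* The size bound is immediate. The adders of $S_0,\dots,S_\omega$ have a common shape, which we use as the decomposition tree. The bag of a node contains the $\omega+1$ variables at that node and those at its children. It also contains $z_j$ if all leaves of its subtree have first index $j$. Add $p_{j,l}$ to the bag of leaf $(j,l)$, and attach its power tree there using bags of size three. Add the whole last adder to the root bag. This is a tree decomposition with bags of size $O(\omega)$.

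By (7), $\Psi\le\beta m\delta^2$, with equality at $\delta z$ for any solution $z$ of $F$. Now let $F$ be unsolvable, and let $z\in[-\delta,\delta]^m$ have distance $e$ from a nearest vertex of this cube. Then $\|z\|_2^2\le m\delta^2-\delta e$. If $e\ge\delta8^{-b}/2$, the first term of (7) loses at least $\beta\delta^28^{-b}/2$.

Otherwise some $|R_{i,l}(z)|\ge\delta8^{-b}/2$. Then $S_i$, which has degree at most $b+D$, has a coefficient of modulus at least
$$\tfrac\delta2\,128^{-b}(b+D)^{-D-1}.$$
The coefficients of a polynomial of degree at most $N\ge1$ are bounded by $e^{O(N)}$ times its norm in $L^2[0,\tau/2]$. This follows by rescaling to $[0,1]$ and expanding in shifted Legendre polynomials, the $j$-th of which has norm $(2j+1)^{-1/2}$ and coefficients of modulus at most $8^j$. On $[0,\tau/2]$, the weight in (7) is at least $(\tau/2)^{D'+1}/(D'+1)!$.

Since $D'\le D+1$, the loss in both cases is at least $\exp(-O(b+D\ln(b+D)))$. $\square$

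*Perturbing all coordinates.* The next lemma turns $\Psi^*$ into an optimal amplifier.

**Lemma 3.** *From the exact system one can compute, in polynomial time, a rational number $\lambda_\circ$ and a PIVP as in Theorem 5, of treewidth $O(\omega)$, such that $\lambda^*(\delta)=\lambda_\circ+\Psi^*/\delta$.*

*Proof.* **Step 1: positive coefficients.** Substitute $z_j=\bar z_j-1$, and $y=y^+-y^-$ for every other variable $y$. The derivative of $y$ expands to $\sum_\alpha c_\alpha\mathbf m_\alpha$, with at most four monomials $\mathbf m_\alpha$ of degree at most two and $|c_\alpha|\le2$. Define the *nominal* system by
$$\dot y^\pm=\sum_\alpha(2\pm c_\alpha/2)\,\mathbf m_\alpha,\qquad y^\pm(0)=2\pm y(0)/2.$$
The differences $y^+-y^-$ solve the exact system.

**Step 2: two copies.** Take copies $\uparrow$ and $\downarrow$ of the nominal system that share the variables $\bar z_j$. These have no monomials and reference value $1$. Every other reference coefficient and initial value is the nominal one minus $\delta$ in copy $\uparrow$, and plus $\delta$ in copy $\downarrow$.

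On $\mathcal B(\delta)$, coefficients lie in $[1/2,7/2]$ and initial values in $(0,3]$. While all variables are at most $4$, all derivatives are at most $224$. So the variables stay in $(0,4]$ up to time $\tau$.

The system is acyclic and its coefficients are positive. Induction along the dependencies shows that, for given $\bar z$, each variable of copy $\uparrow$ is at most its nominal solution, and each variable of copy $\downarrow$ is at least its nominal solution. All these bounds are attained simultaneously in $\mathcal B(\delta)$.

Introduce coefficients $\theta_1,\theta_2$ with reference values $1-\delta$ and $-1-\delta$. Put
$$\phi(\sigma,t)=\theta_1Y^+_\uparrow(t)+\theta_2Y^-_\downarrow(t),\qquad\psi(\sigma)=\int_0^\tau\phi(\sigma,t)\,dt.$$
On the ball, $0<\theta_1\le1$ and $\theta_2\le-1$. Hence $\phi\le Y$, and equality is attainable for each input. Therefore
$$\max_{\mathcal B(\delta)}\psi=\Psi^*.\tag{8}$$
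Lemma 1 applies to the two copies with $B=4$ and $C=14$. So there is an absolute integer $K\ge K_1$ that bounds the first two $\rho$-derivatives of $\phi(\sigma_*+\rho e,t)$ whenever $\|e\|\le1$ and $|\rho|\le\delta$.

**Step 3: a dominating output.** Let $a=K/\tau$. Add a constant variable $Z$ and a variable $X$ with
$$\dot X=\theta_1Y^+_\uparrow+\theta_2Y^-_\downarrow+\theta_3Z^2.$$
The reference values are $X(0)=0$, $Z(0)=1$ and $\theta_3=a$. The resulting PIVP has absolute bounds $B$ and $C$. In the decomposition of Lemma 2, replace each variable by its copies and add $X$ and $Z$ to the root bag. This shows that the treewidth is $O(\omega)$. Define
$$\Phi(\rho)=\frac{(a+\rho)(1+\rho)^2-a}\rho=2a+1+(a+2)\rho+\rho^2.$$
On $[-\delta,\delta]$, both $\Phi$ and $\Phi'$ are at least $a\ge K$.

Take $\sigma\in\mathcal B(\delta)\setminus\{\sigma_*\}$ and $t\le\tau$. Write $\sigma=\sigma_*+\rho e$ with $\|e\|=1$, choosing the sign of $\rho$ to agree with that of $X^\sigma(t)-X^{\sigma_*}(t)$. For either sign, $(\theta_3Z^2-a)/\rho\le\Phi(\rho)$. Thus
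$$\frac{|X^\sigma(t)-X^{\sigma_*}(t)|}{\|\sigma-\sigma_*\|}\le1+\int_0^t\Big(\frac{\phi(\sigma_*+\rho e,s)-\phi(\sigma_*,s)}\rho+\Phi(\rho)\Big)ds.$$
The difference quotient is bounded by $K$ and is $K/2$-Lipschitz in $\rho\in[-\delta,\delta]$. So the integrand is nonnegative and nondecreasing in $\rho$. Replacing $t$ by $\tau$ and $\rho$ by $\delta$, and using (8), bounds the ratio by
$$1+\tau\Phi(\delta)+\frac{\Psi^*-\psi(\sigma_*)}\delta.\tag{9}$$
This value is attained by maximizing $\psi$ and raising $X(0)$, $Z(0)$ and $\theta_3$ by $\delta$. Every other variable has ratio at most $K\le\tau\Phi(\delta)$, and $\Psi^*\ge\psi(\sigma_*)$. Hence (9) equals $\lambda^*(\delta)$.

Set $\lambda_\circ=1+\tau\Phi(\delta)-\psi(\sigma_*)/\delta$. The reference solution consists of polynomials in $t$ of degree $O(b+D)$. The recursion for their Taylor coefficients computes $\psi(\sigma_*)$ exactly in polynomial time. $\square$

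*Proof of Theorem 5.* Let $\eta\le\Gamma$. By Lemmas 2 and 3, the output satisfies $\lambda\ge\lambda_\circ+\beta m\delta$ if and only if $F$ is solvable. Moreover, $I=m^{O(1)}$ and $D=\Theta(\ln m)$. We choose the parameters as follows.

1. Take $b=\sqrt m$ and $\ln(1/\eta)=\Theta(\sqrt m)$. Then $\omega=1$, so the treewidth is bounded.
2. Take $b=\Theta(\ln^2m)$ and $\ln(1/\eta)=\Theta(b)$. Then $w=O(m/b^2)$, and $m/b^2\to\infty$.
3. Take $b=1$ and $\ln(1/\eta)=\Theta(\ln m\ln\ln m)$. Then $\ln(1/\eta)/\ln\ln(1/\eta)=O(\ln m)$.

In each case the stated running time would be $2^{o(m)}$, contradicting ETH. $\square$

*Discussion.* In the hard instances, $\lambda_0$, $\lambda_1$ and the $d_j$ are bounded by absolute constants. So (2) holds for a sufficiently small fixed $\delta$, and Theorem 5 applies even within the radius certified in [5]. There, linearization approximates $\lambda^*(\delta)$ within a constant factor, while ETH rules out running time polynomial in $I$ and $1/\eta$.

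Algorithm 1 has not been implemented, and its tables are far too large to enumerate on realistic models. With the other parameters fixed, our cost bound grows like $\exp(O(w\tau^3))$ in the horizon, and on general graphs it is doubly exponential. Theorem 1 therefore remains the practical choice when its radius suffices.

## 6 Conclusion

The error bound for approximate differential equivalences can be made nearly optimal at every radius for which the solutions exist over the given horizon. For sparse models with fixed degree, horizon, radius and bounds, each fixed accuracy costs a number of operations linear in the number of variables. Under ETH, the dependence on the accuracy is optimal up to constants in the exponent for bounded treewidth, and in the inner exponent for general graphs. It remains open whether contractivity can remove the dependence on the horizon, and whether a symbolic representation of the tables can make the method practical.

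## References

1. Bienstock, D., Muñoz, G.: LP formulations for mixed-integer polynomial optimization problems. arXiv:1501.00288 (2015)
2. Bihari, I.: A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations. Acta Math. Acad. Sci. Hungar. 7, 81–94 (1956)
3. Cardelli, L., Squillace, G., Tribastone, M., Tschaikowski, M., Vandin, A.: Formal lumping of polynomial differential equations through approximate equivalences. J. Log. Algebr. Methods Program. 134, 100876 (2023)
4. Cardelli, L., Tribastone, M., Tschaikowski, M., Vandin, A.: Symbolic computation of differential equivalences. In: POPL (2016)
5. Cardelli, L., Tribastone, M., Tschaikowski, M., Vandin, A.: Guaranteed error bounds on approximate model abstractions through reachability analysis. In: QEST, LNCS 11024 (2018)
6. Cygan, M., et al.: Parameterized Algorithms. Springer (2015)
7. Fages, F., Le Guludec, G., Bournez, O., Pouly, A.: Strong Turing completeness of continuous chemical reaction networks and compilation of mixed analog-digital programs. In: CMSB (2017)
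8. Fan, C., Qi, B., Mitra, S., Viswanathan, M., Duggirala, P.S.: Automatic reachability analysis for nonlinear hybrid models with C2E2. In: CAV, pp. 531–538 (2016)
9. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63, 512–530 (2001)
10. Kolmogorov, A.N., Tikhomirov, V.M.: ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk 14(2), 3–86 (1959)
11. Korhonen, T.: A single-exponential time 2-approximation algorithm for treewidth. In: FOCS (2021)
12. Leguizamon-Robayo, A., Jiménez-Pastor, A., Tribastone, M., Tschaikowski, M., Vandin, A.: Approximate constrained lumping of chemical reaction networks. arXiv:2411.14242 (2024)
13. Lieb, E.H., Robinson, D.W.: The finite group velocity of quantum spin systems. Commun. Math. Phys. 28, 251–257 (1972)
14. Liu, J., Tabbara, I., Sibai, H., Mallada, E.: Fundamental limits of sampling-based reachability: geometry and flow distortion. arXiv:2610.40473 (2026)
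15. Neri, I., Bollé, D.: The cavity approach to parallel dynamics of Ising spins on a graph. J. Stat. Mech., P08009 (2009)
16. Robertson, N., Seymour, P.D.: Graph minors. III. Planar tree-width. J. Combin. Theory Ser. B 36, 49–64 (1984)
17. Sankaranarayanan, S.: Reachability analysis using message passing over tree decompositions. In: CAV, LNCS 12224, pp. 604–628 (2020)
18. Schaefer, T.J.: The complexity of satisfiability problems. In: STOC, pp. 216–226 (1978)
19. Tschaikowski, M., Tribastone, M.: Approximate reduction of heterogeneous nonlinear models with differential hulls. IEEE Trans. Autom. Control (2016)
20. Zhang, B., Yap, C.: Covers for initial value problem: complete validated algorithms with complexity analysis. arXiv:2602.00162 (2026)
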